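# A Short Proof of Duality and Worst-case Structure for Distributionally Robust Optimization with Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

Gao and Kleywegt showed that the worst-case expectation over a Wasserstein ball equals the value of a one-dimensional dual problem, and they described a worst-case distribution. We give a short, self-contained proof of both results. An explicit multiplier yields strong duality and dual attainment at once, for every integrable Borel objective on a Polish space. One inequality for approximate minimizers then yields the worst-case distribution. The deepest result invoked is the monotone convergence theorem. Some clauses of the original statement are false as printed, chiefly because compactness of closed balls is used without being assumed. We prove these clauses in corrected form and justify each correction by a counterexample.

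*Key words:* distributionally robust optimization; Wasserstein distance; strong duality; worst-case distribution

*MSC2000 subject classification:* Primary: 90C15; secondary: 90C46

## 1. Introduction

A decision maker who trusts a reference distribution $\nu$ only up to a Wasserstein error $\theta$ is led to the problem

$$\min_{x\in X}\ \sup_{\mu}\big\{\mathbb E_\mu[\Psi(x,\xi)] : W_p(\mu,\nu)\le\theta\big\}.$$

Theorem 1 of Gao and Kleywegt [3] makes three assertions about the inner supremum. It equals a minimum over one scalar multiplier. If the optimal multiplier exceeds the growth rate of $\Psi$, the supremum is attained by splitting each point of $\nu$ between two destinations. Under uniqueness or concavity assumptions, no splitting is needed. Earlier proofs of such results follow three approaches.

**Infinite-dimensional methods.** Mohajerin Esfahani and Kuhn [7] and Zhao and Guan [11] treat empirical $\nu$ by conic duality. Blanchet and Murthy [1] treat Polish spaces and lower semi-continuous costs by Fenchel duality and approximation from compact sets. Yue, Kuhn and Wiesemann [9] use Prokhorov's theorem to obtain a worst-case distribution when closed balls are compact and $\Psi$ grows with order less than $p$.

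**First-order conditions.** The proof in [3] selects nearest and furthest minimizers measurably, establishes one-sided continuity properties in the multiplier, and differentiates under the integral sign. Duality then requires three constructions, depending on the location of the dual minimizer. Blanchet and Murthy [1] observed that this argument treats closed balls as compact. Later versions [4] prove duality using approximate minimizers.

**Legendre transforms.** The simplest duality proof that we know is due to Zhang, Yang and Gao [10]. They show that the worst-case value is concave in the transport budget and apply the Legendre transform twice. Auxiliary lemmas handle the zero multiplier and dual attainment. The required interchange of supremum and integral is verified separately, by measurable projection and selection theorems or by a further proposition for tight measures. Their theorem allows more general costs than ours, but does not produce a worst-case distribution.

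### 1.1. Main Contributions

- **Duality from one formula.** We write down an optimal multiplier and verify it by mixing two transport maps. It is a supporting slope of the concave function studied in [10]. Compared with that proof, we need no biconjugation theorem, no limit at the zero multiplier, and no separate argument for attainment. The interchange step takes a few lines, because the graph of any real function on a separable metric space is separable.

- **Structure from one inequality.** We shift the multiplier by $\varepsilon$ and minimize to accuracy $\varepsilon^2$. The cluster points are nearest minimizers as $\varepsilon\downarrow0$ and furthest minimizers as $\varepsilon\uparrow0$. This replaces the analysis of minimizer sets in [3]. The only measurable selection needed is constructed in one paragraph.

- **The whole theorem.** All three assertions are proved, with the corrections listed in Remark 1. For concave objectives we obtain an exactly optimal map even when the multiplier equals the growth rate, where the proof in [3] gives only an approximating sequence.

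Section 2 fixes notation, and Section 3 states and proves the theorem. Section 4 contains the counterexamples, and Section 5 concludes. Three short lemmas are proved in Appendix A.

## 2. Preliminaries on Wasserstein Distance

Let $(\Xi,d)$ be a complete separable metric space. It is *proper* if its closed balls are compact. Fix $p\in[1,\infty)$, a point $\zeta_0\in\Xi$, and a Borel probability measure $\nu$ with $\int d^p(\zeta,\zeta_0)\,\nu(d\zeta)<\infty$. We write $T_\#\nu$ for the image of $\nu$ under a Borel map $T$.

**Definition 1 (Wasserstein distance).** For a Borel probability measure $\mu$ on $\Xi$,

$$W_p^p(\mu,\nu):=\inf_\gamma\int d^p(\xi,\zeta)\,\gamma(d\xi,d\zeta),$$

where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.

Let $S,T:\Xi\to\Xi$ and $w:\Xi\to[0,1]$ be Borel. Sending $\zeta$ to $S(\zeta)$ with probability $w(\zeta)$, and to $T(\zeta)$ otherwise, couples $\nu$ with the *mixture* $\mu=S_\#(w\nu)+T_\#((1-w)\nu)$. Hence

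$$W_p^p(\mu,\nu)\le\int\big[w(\zeta)\,d^p(S(\zeta),\zeta)+(1-w(\zeta))\,d^p(T(\zeta),\zeta)\big]\,\nu(d\zeta).\tag{1}$$

Nothing else from optimal transport is used.

## 3. Reformulation via Duality

Let $\theta>0$, and let $\Psi:\Xi\to\mathbb R$ be Borel and $\nu$-integrable. The decision $x$ is fixed and omitted. For $\lambda\ge0$ put

$$\Phi(\lambda,\zeta):=\inf_{\xi\in\Xi}\big\{\lambda d^p(\xi,\zeta)-\Psi(\xi)\big\}\in[-\infty,-\Psi(\zeta)],$$

and let $A(\lambda,\zeta)$ be the set of minimizers.

The graph of $\Psi$ is a subset of the separable metric space $\Xi\times\mathbb R$, so it is separable. Fix a sequence $(\xi_k)$ such that the points $(\xi_k,\Psi(\xi_k))$ are dense in this graph. Then $(\xi_k)$ is dense in $\Xi$, and

$$\Phi(\lambda,\zeta)=\inf_{k}\big\{\lambda d^p(\xi_k,\zeta)-\Psi(\xi_k)\big\}\qquad\text{for all }\lambda,\zeta.\tag{2}$$

In particular, $\Phi(\lambda,\cdot)$ is Borel. Define

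$$\begin{aligned}
&[\text{Primal}] && v_P:=\sup\Big\{\int\Psi\,d\mu: W_p(\mu,\nu)\le\theta\Big\},\\
&[\text{Dual}] && v_D:=\inf_{\lambda\ge0}h(\lambda),\qquad h(\lambda):=\lambda\theta^p-\int\Phi(\lambda,\zeta)\,\nu(d\zeta),\\
&[\text{Growth Rate}] && \kappa:=\max\Big\{0,\ \limsup_{d(\xi,\zeta_0)\to\infty}\frac{\Psi(\xi)}{d^p(\xi,\zeta_0)}\Big\},
\end{aligned}$$

with $\kappa=0$ if $\Xi$ is bounded. This agrees with the growth rate in [3] whenever the latter is nonnegative, as is assumed there. The supremum runs over those $\mu$ for which the integral is defined. If $v_D<\infty$, the next proof shows that this excludes no feasible $\mu$.

### 3.1. General Reference Distribution

**Proposition 1 (Weak duality).** *We have $v_P\le v_D$.*

*Proof.* Let $h(\lambda)<\infty$, let $\mu$ be feasible, and let $\gamma$ be a coupling of $\mu$ and $\nu$ with finite cost. The right side of $\Psi(\xi)\le\lambda d^p(\xi,\zeta)-\Phi(\lambda,\zeta)$ is $\gamma$-integrable. Integrating and taking the infimum over $\gamma$ gives $\int\Psi\,d\mu\le h(\lambda)$. □

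Define the cost and the value of a Borel map $T:\Xi\to\Xi$ by

$$C(T):=\int d^p(T(\zeta),\zeta)\,\nu(d\zeta),\qquad F(T):=\int\Psi(T(\zeta))\,\nu(d\zeta).$$

Let $\mathcal T$ be the set of maps for which both are finite. It contains the identity.

**Proposition 2 (Interchange).** *For every $\lambda\ge0$,*

$$h(\lambda)=\sup_{T\in\mathcal T}\big\{F(T)+\lambda(\theta^p-C(T))\big\}.$$

*Proof.* The definition of $\Phi$ gives "$\ge$". Conversely, let $T_n(\zeta)$ be the first entry of the list $\zeta,\xi_1,\dots,\xi_n$ that minimizes $\lambda d^p(\cdot,\zeta)-\Psi$ over the list. The map $T_n$ is Borel. It belongs to $\mathcal T$ because $\Psi$ is integrable and $\nu$ has a finite $p$-th moment. The functions $\Psi(T_n(\zeta))-\lambda d^p(T_n(\zeta),\zeta)$ are at least $\Psi(\zeta)$, and by (2) they increase to $-\Phi(\lambda,\zeta)$. Apply monotone convergence. □

These two propositions suffice for $v_P=v_D$. The next two lemmas concern finiteness and worst-case distributions.

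**Lemma 1.** *If $\Psi$ is bounded above on bounded sets and $\lambda>\kappa$, then $\Phi(\lambda,\cdot)$ is finite and $\nu$-integrable.*

**Assumption 1.** The space $\Xi$ is proper, $\Psi$ is upper semi-continuous, and $\kappa<\infty$.

Under this assumption $\Psi$ is bounded above on bounded sets. Fix $\lambda\ge0$. Wherever $\Phi(\lambda,\zeta)$ is finite, put

$$D_\varepsilon(\zeta):=\frac{\Phi(\lambda+\varepsilon,\zeta)-\Phi(\lambda,\zeta)}{\varepsilon}\qquad(\varepsilon>0\ \text{ or }\ \kappa-\lambda<\varepsilon<0).$$

Since $\Phi(\cdot,\zeta)$ is an infimum of nondecreasing affine functions, $D_\varepsilon$ is nonnegative and nonincreasing in $\varepsilon$. Set $\underline D:=\lim_{\varepsilon\downarrow0}D_\varepsilon$ and, if $\lambda>\kappa$, set $\overline D:=\lim_{\varepsilon\uparrow0}D_\varepsilon$. In the latter case $\underline D\le\overline D<\infty$ everywhere.

**Lemma 2.** *Let Assumption 1 hold and let $\lambda\ge0$.*

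*(i) There is a Borel map $T_-$ such that, wherever $\Phi(\lambda,\zeta)$ and $\underline D(\zeta)$ are finite, $T_-(\zeta)$ is a point of $A(\lambda,\zeta)$ nearest to $\zeta$, and $d^p(T_-(\zeta),\zeta)=\underline D(\zeta)$.*

*(ii) If $\lambda>\kappa$, there is a Borel map $T_+$ such that, for every $\zeta$, $T_+(\zeta)$ is a point of $A(\lambda,\zeta)$ furthest from $\zeta$, and $d^p(T_+(\zeta),\zeta)=\overline D(\zeta)$.*

Call a Borel map $T^*$ *optimal* if $C(T^*)\le\theta^p$ and $F(T^*)=v_P$. Then $T^*_\#\nu$ is a worst-case distribution.

**Theorem 1 (Strong duality and worst-case distribution).**

*(i) We have $v_P=v_D$, and the dual problem has a minimizer. If $\kappa<\infty$, the common value is finite exactly when $\Psi$ is bounded above on bounded sets. In particular, it is finite under Assumption 1.*

*(ii) Let Assumption 1 hold, let $\lambda^*>\kappa$ be a dual minimizer, and let $T_\pm$ be the maps of Lemma 2 at $\lambda^*$. Then some constant $w\in[0,1]$ satisfies*

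$$\int\big[w\,d^p(T_+(\zeta),\zeta)+(1-w)\,d^p(T_-(\zeta),\zeta)\big]\,\nu(d\zeta)=\theta^p.\tag{3}$$

*For every Borel $w:\Xi\to[0,1]$ satisfying (3), the distribution*

$$\mu^*=(T_+)_\#(w\nu)+(T_-)_\#((1-w)\nu)$$

*is primal optimal.*

*(iii) If an optimal map exists, then*

$$v_P=v_D=\sup_{\mu\in\mathfrak M'}\int\Psi\,d\mu,\qquad\mathfrak M':=\{T_\#\nu: T\text{ Borel},\ C(T)\le\theta^p\}.\tag{4}$$

*Under Assumption 1, an optimal map exists in each of the following cases.*

- *(a) Zero is a dual minimizer, or there is a dual minimizer $\lambda^*>\kappa$ such that $A(\lambda^*,\zeta)$ is a singleton for $\nu$-almost every $\zeta$.*
- *(b) $\Xi$ is a convex subset of a normed space, $d$ is the norm distance, and $\Psi$ is concave.*

*In case (b), identity (4) holds even without Assumption 1.*

**Remark 1 (Relation to the printed statement).** Duality and dual attainment are proved here without the semi-continuity and growth hypotheses of [3, Theorem 1]. The other differences are corrections or clarifications.

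1. Finiteness and the existence of worst-case distributions fail on general Polish spaces (Example 1). Part (i) gives the exact condition for finiteness, and Assumption 1 states the compactness used in [3].
2. The weight printed in [3] need not lie in $[0,1]$ (Example 2). Condition (3) is equivalent to equation (23) of [3], which that weight was meant to satisfy.
3. In (iii), the map itself must respect the budget, as the proof in [3] presumes (Example 3). The bound $\theta$ in the printed definition of $\mathfrak M'$ is read as $\theta^p$.
4. Uniqueness of minimizers does not suffice when $\lambda^*=\kappa>0$ (Example 4). No other case is omitted from (a), since $\Phi(\lambda,\cdot)\equiv-\infty$ for $\lambda<\kappa$.
5. In (b) we specify how the metric and the convex structure are related. Some such relation is necessary (Example 5).

*Proof of Theorem 1.* **(i)** If $v_P=\infty$, then $h\equiv\infty$ by Proposition 1. Otherwise $v_P$ is finite, and we set

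$$\lambda^*:=\inf\Big\{\frac{v_P-F(T)}{\theta^p-C(T)}:\ T\in\mathcal T,\ C(T)<\theta^p\Big\}.\tag{5}$$

The identity map qualifies, and every ratio is nonnegative because $T_\#\nu$ is feasible. Thus $0\le\lambda^*<\infty$. We claim that

$$F(S)+\lambda^*(\theta^p-C(S))\le v_P\qquad\text{for all }S\in\mathcal T.\tag{6}$$

If $C(S)<\theta^p$, this follows from (5). If $C(S)=\theta^p$, it follows from feasibility. Suppose that $b:=C(S)-\theta^p>0$, and take any $T\in\mathcal T$ with $a:=\theta^p-C(T)>0$. By (1), the mixture of $S$ and $T$ with weight $a/(a+b)$ on $S$ is feasible. Hence

$$aF(S)+bF(T)\le(a+b)v_P,\qquad\text{that is,}\qquad F(S)-v_P\le b\,\frac{v_P-F(T)}{a}.$$

Taking the infimum over $T$ proves (6). Propositions 2 and 1 now give

$$h(\lambda^*)\le v_P\le v_D\le h(\lambda^*).$$

If $\kappa<\infty$ and $\Psi$ is bounded above on bounded sets, then $v_D<\infty$ by Lemma 1. If $\Psi$ is unbounded above on some bounded set, then $\Phi\equiv-\infty$ and $v_D=\infty$.

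**(ii)** Under Assumption 1, let $\lambda^*$ at first be any dual minimizer, and apply Lemma 2 at $\lambda^*$. Since $h(\lambda^*)$ is finite, $\Phi(\lambda^*,\cdot)$ is integrable. The inequality $h(\lambda^*+\varepsilon)\ge h(\lambda^*)$ reads

$$\varepsilon\int D_\varepsilon\,d\nu\le\varepsilon\,\theta^p.$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Monotone convergence gives $\int\underline D\,d\nu\le\theta^p$. In particular, $\underline D$ is finite almost everywhere, so

$$T_-(\zeta)\in A(\lambda^*,\zeta)\ \text{ almost everywhere},\qquad C(T_-)\le\theta^p.\tag{7}$$

If $\lambda^*>\kappa$, we may also let $\varepsilon\uparrow0$. The functions $D_\varepsilon$ are integrable by Lemma 1 and decrease to $\overline D$, so $\theta^p\le C(T_+)<\infty$. Hence some constant $w\in[0,1]$ satisfies (3).

For any $w$ satisfying (3), $\mu^*$ is feasible by (1). Integrating the identities

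$$\Psi(T_\pm(\zeta))=\lambda^*d^p(T_\pm(\zeta),\zeta)-\Phi(\lambda^*,\zeta)\tag{8}$$

with weights $w$ and $1-w$ gives $\int\Psi\,d\mu^*=h(\lambda^*)=v_P$.

**(iii)** Every member of $\mathfrak M'$ is feasible, so an optimal map gives (4). Now let Assumption 1 hold. By (7) and the identity (8) for $T_-$, every dual minimizer $\lambda^*$ satisfies

$$F(T_-)+\lambda^*(\theta^p-C(T_-))=v_P.\tag{9}$$

If $\lambda^*=0$, then $T_-$ is therefore optimal. If $\lambda^*>\kappa$ and the minimizers are unique, then $T_-=T_+$ almost everywhere. Thus $C(T_-)=\theta^p$, and again $T_-$ is optimal. This proves (a).

In case (b), convexity of $d^p(\cdot,\zeta)$ and concavity of $\Psi$ give, for $S,T\in\mathcal T$ and constant $w\in[0,1]$,

$$\begin{aligned}C(wS+(1-w)T)&\le wC(S)+(1-w)C(T),\\ F(wS+(1-w)T)&\ge wF(S)+(1-w)F(T).\end{aligned}\tag{10}$$

If $\lambda^*>\kappa$, it follows that $wT_++(1-w)T_-$ is optimal for the constant $w$ of part (ii). The case $\lambda^*=0$ is covered by (a).

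It remains to treat $0<\lambda^*\le\kappa$. Here we spend the unused budget by a translation. Choose $z_n\in\Xi$ with $R_n:=\|z_n-\zeta_0\|\to\infty$ and $\Psi(z_n)/R_n^p\to\kappa$. For large $n$, the points $\zeta_0+(z_n-\zeta_0)/R_n$ lie in a bounded subset of $\Xi$. By properness we may assume that $(z_n-\zeta_0)/R_n\to u$, where $\|u\|=1$.

For $\xi\in\Xi$ and $t>0$, the points $(1-t/R_n)\xi+(t/R_n)z_n$ eventually lie in $\Xi$ and converge to $\xi+tu$. This limit lies in $\Xi$ by completeness. Upper semi-continuity and concavity give

$$\Psi(\xi+tu)\ge\Psi(\xi)+t\,\limsup_n\frac{\Psi(z_n)}{R_n}.$$

Since the left side is finite and $\kappa>0$, we must have $p=1$, and then $\Psi(\xi+tu)\ge\Psi(\xi)+\kappa t$. Take $t=\theta-C(T_-)\ge0$ and $T^*=T_-+tu$. Then $C(T^*)\le\theta$, and (9) gives $F(T^*)\ge F(T_-)+\lambda^*t=v_P$. So $T^*$ is optimal.

Finally, consider (b) without Assumption 1, and let $v'\le v_P$ be the supremum in (4). If $v'=\infty$, there is nothing to prove. Otherwise repeat (5) and (6) with $v'$ in place of $v_P$, using (10) in place of the mixture. This gives $v_D\le v'$, and (4) follows. □

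**Remark 2 (Origin of the ingredients).** The splitting between nearest and furthest minimizers, and their averaging in the concave case, are due to Gao and Kleywegt [3]. Separating duality into a one-dimensional step and an interchange step is the idea of Zhang, Yang and Gao [10]. The comparison of slopes proving (6) is the classical one-dimensional step of the Hahn–Banach theorem. Proposition 2 is an instance of the interchange principle (compare [8, Theorem 14.60]), and (2) is in the spirit of Castaing representations [8, Chapter 14]. The identities in Lemma 2 are a form of Danskin's formula [2]. None of these results is invoked in our proofs.

### 3.2. Finite-supported Reference Distribution

The freedom in choosing $w$ also gives the sparsity result of [3].

**Corollary 1.** *In the setting of Theorem 1(ii), if $\nu$ is supported on $N$ points, then some worst-case distribution is supported on at most $N+1$ points.*

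*Proof.* Raise $w$ from $0$ to $1$ at one atom after another. The left side of (3) moves continuously from $C(T_-)$ to $C(T_+)$. When it equals $\theta^p$, at most one atom is split. □

## 4. Counterexamples

These examples justify Remark 1. Unless stated otherwise, $p=1$ and subsets of $\mathbb R$ carry the usual metric. Where $\Xi$ is bounded we have $\Psi\ge0$, so one can make the space unbounded, without changing the conclusions, by attaching a distant half-line on which $\Psi=0$.

**Example 1 (Non-proper spaces).** Give $\Xi=\{0,1,2,\dots\}$ the discrete metric, and let $\nu=\delta_0$ and $\theta=1/2$. Every function is continuous and has $\kappa=0$. If $\Psi(n)=n$, then $v_P=\infty$. If $\Psi(n)=n/(n+1)$, then $h(\lambda)=\lambda/2+(1-\lambda)^+$. Thus $\lambda^*=1>\kappa$, $A(1,0)=\{0\}$ and $v_P=1/2$. This value is not attained, since every feasible $\mu\ne\delta_0$ has $\int\Psi\,d\mu<\mu(\Xi\setminus\{0\})\le1/2$.

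Concavity does not help. Take $\Xi=\ell^1$, $p=2$, $\nu=\delta_0$ and $\Psi(\xi)=\sum_{n\ge1}\frac n{n+1}\xi(n)$. Then $h(\lambda)=\lambda\theta^2+1/(4\lambda)$ and $v_P=\theta$. This value is not attained, because $\Psi(\xi)<\|\xi\|$ for $\xi\neq0$.

**Example 2 (The printed weight).** Let $\Psi$ take the values $0,1,2,3$ at the points of $\Xi=\{0,1,10,11\}$, in that order. Let $\nu=(\delta_0+\delta_{10})/2$ and $\theta=1/2$. The uniform distribution on $\Xi$ is feasible and has value $3/2=h(1)$, so $\lambda^*=1$ is a dual minimizer. On the support of $\nu$ we have $T_-(\zeta)=\zeta$ and $T_+(\zeta)=\zeta+1$. The weight in [3] becomes

$$\frac{\theta-\int\Phi(1,\cdot)\,d\nu-\Psi(T_-(\zeta))}{\Psi(T_+(\zeta))-\Psi(T_-(\zeta))},$$

which equals $3/2$ at $\zeta=0$ and $-1/2$ at $\zeta=10$.

**Example 3 (A map that exceeds the budget).** Let $\Xi=\{0,1\}$, $\Psi(\xi)=\xi$, $\nu=\frac23\delta_0+\frac13\delta_1$ and $\theta=1/3$. The worst-case distribution $\frac13\delta_0+\frac23\delta_1$ is the image of $\nu$ under the swap. Every map of cost at most $\theta$ fixes $0$, so the supremum in (4) is $1/3$, whereas $v_P=2/3$.

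**Example 4 (Uniqueness at the threshold; compare [7]).** Let $\Xi=\mathbb R$, $\nu=\delta_0$ and $\Psi(\xi)=(\xi-1)^+$. Then $\lambda^*=\kappa=1$, $A(1,0)=\{0\}$ and $v_P=\theta$. Since $\Psi(\xi)<|\xi|$ for $\xi\ne0$, there is no worst-case distribution.

**Example 5 (An incompatible metric).** Let $\Xi=[0,\infty)$ with $d(\xi,\zeta)=|\xi-\zeta|^{1/2}$. Take the concave function $\Psi(\xi)=\min(\xi,1)$, with $\nu=\delta_0$ and $\theta=1/2$. The feasible distribution $(\delta_0+\delta_1)/2$ has value $1/2$, while maps of cost at most $\theta$ have value at most $1/4$.

## 5. Conclusions

Strong duality over a Wasserstein ball rests on two facts: the graph of the objective is separable, and two transport maps can be mixed to meet the budget exactly. Growth, semi-continuity and compactness matter only for finiteness and primal attainment. Under those hypotheses, the worst-case distribution arises from approximate minimizers at multipliers slightly above and below the optimal one.

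## Appendix A: Technical Lemmas and Proofs

*Proof of Lemma 1.* Pick $a\in(\kappa,\lambda)$. The hypotheses give a constant $b$ with $\Psi(\xi)\le b+a\,d^p(\xi,\zeta_0)$ for all $\xi$. Choose $\delta>0$ with $a(1+\delta)^p\le\lambda$, and put $K=a(1+1/\delta)^p$. Considering $t\le\delta s$ and $t>\delta s$ separately shows that $a(s+t)^p\le\lambda s^p+Kt^p$ for $s,t\ge0$. The triangle inequality then gives

$$\Psi(\zeta)\le-\Phi(\lambda,\zeta)\le b+K\,d^p(\zeta,\zeta_0).$$

Both bounds are finite and integrable. □

The next fact is standard; see [5] for a Euclidean version. We prove it by the successive approximation of Kuratowski and Ryll-Nardzewski [6].

**Lemma 3.** *Let $\Xi$ be proper, let $E\subset\Xi$ be Borel, and let $X_n:E\to\Xi$ be Borel maps such that each sequence $(X_n(\zeta))_n$ is bounded. Then there is a Borel map $T:E\to\Xi$ such that $T(\zeta)$ is a cluster point of $(X_n(\zeta))_n$ for every $\zeta\in E$.*

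*Proof.* By properness, the closed set $K(\zeta)$ of cluster points is nonempty, and $d(\xi,K(\zeta))=\liminf_n d(\xi,X_n(\zeta))$. This distance is therefore Borel in $\zeta$. Let $Y_0(\zeta)$ be the first $\xi_k$ with $d(\xi_k,K(\zeta))<1$. Let $Y_{j+1}(\zeta)$ be the first $\xi_k$ with

$$d(\xi_k,K(\zeta))<2^{-j-1}\qquad\text{and}\qquad d(\xi_k,Y_j(\zeta))<2^{-j}.$$

Such a point exists: some $z\in K(\zeta)$ has $d(z,Y_j(\zeta))<2^{-j}$, and any $\xi_k$ close enough to $z$ qualifies. The maps $Y_j$ are Borel and uniformly Cauchy, and their limit satisfies $T(\zeta)\in K(\zeta)$. □

*Proof of Lemma 2.* We prove both parts together. For (i), let $E$ be the Borel set where $\Phi(\lambda,\cdot)$ and $\underline D$ are finite, let $D=\underline D$, and let $\varepsilon\downarrow0$ along a fixed sequence. For (ii), let $E=\Xi$ and $D=\overline D$, and let $\varepsilon\uparrow0$ along a fixed sequence with $\lambda+2\varepsilon>\kappa$.

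For $\zeta\in E$, let $X_\varepsilon(\zeta)$ be the first $\xi_k$ with

$$(\lambda+\varepsilon)\,d^p(\xi_k,\zeta)-\Psi(\xi_k)<\Phi(\lambda+\varepsilon,\zeta)+\varepsilon^2.$$

By (2), this defines a Borel map. Fix $\zeta\in E$, omit it from the notation, and put $r_\varepsilon=d^p(X_\varepsilon,\zeta)$. For $t=\pm\varepsilon$,

$$\Phi(\lambda+\varepsilon+t)\ \le\ (\lambda+\varepsilon+t)\,r_\varepsilon-\Psi(X_\varepsilon)\ \le\ \Phi(\lambda+\varepsilon)+\varepsilon^2+t\,r_\varepsilon.\tag{11}$$

Comparing the outer terms for these two values of $t$ gives

$$\varepsilon\,(2D_{2\varepsilon}-D_\varepsilon-\varepsilon)\ \le\ \varepsilon\,r_\varepsilon\ \le\ \varepsilon\,(D_\varepsilon+\varepsilon).$$

Whatever the sign of $\varepsilon$, the number $r_\varepsilon$ lies between two quantities tending to $D$. Hence $r_\varepsilon\to D$, and the points $X_\varepsilon$ stay bounded. Taking $t=-\varepsilon$ in (11) also gives

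$$0\le\lambda r_\varepsilon-\Psi(X_\varepsilon)-\Phi(\lambda)\le\varepsilon\,(D_\varepsilon+\varepsilon-r_\varepsilon)\to0.$$

Since $\Psi$ is upper semi-continuous, every cluster point $z$ of $(X_\varepsilon)$ lies in $A(\lambda,\zeta)$ and satisfies $d^p(z,\zeta)=D$. Lemma 3 provides a Borel choice of such a point on $E$, which we extend by the identity outside $E$.

Finally, every $\xi\in A(\lambda,\zeta)$ satisfies $\Phi(\lambda+\varepsilon)\le\Phi(\lambda)+\varepsilon\,d^p(\xi,\zeta)$. Dividing by $\varepsilon$ and passing to the limit gives $d^p(\xi,\zeta)\ge\underline D$ in (i) and $d^p(\xi,\zeta)\le\overline D$ in (ii). The chosen points are therefore nearest and furthest, respectively. □
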